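# The Price of an Unknown Propagation Probability in Multi-Round Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The CHANGE agent of Wilder et al. invites $K$ peer leaders in each of $T$ rounds. Each invitee attends with probability $q$, and influence crosses every edge with the same unknown probability $p\in[0,1]$. The agent observes only attendance. It handles the uncertainty in $p$ by planning greedily for one well-chosen nominal value.

We determine the worst-case cost of this approach on undirected $n$-node networks, for fixed $K$, $T\ge2$ and $q$. When $q<1$, the best nominal value loses a factor $\Theta(n^{(T-1)/(2T-1)})$ against a planner who knows $p$. When $q=1$ and $T\ge4$, the exponent jumps to $1/2$. Randomizing the nominal value reduces the loss to $O(\log n)$, and we prove a matching lower bound for all policies. We also show that for known $p$, the worst-case approximation ratio of CHANGE's greedy planner is exactly $1/2$. The previous guarantee was $(e-1)/(2e-1)$.

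## KEYWORDS

Influence maximization; robust optimization; lower bounds

## 1 INTRODUCTION

An agency that trains peer leaders rarely knows how readily its message will travel. If it travels poorly, the best leaders may sit in small, dense groups. If it travels well, the best leaders may be those with access to large, sparse ones. The agency must choose before finding out.

Wilder et al. [12] proposed an inexpensive answer as part of CHANGE, their agent for HIV prevention among homeless youth. It computes a greedy policy for each of several values of the propagation probability $p$ and keeps the policy with the best worst case. On two real networks, that policy retained at least 88.7% of the benchmark influence at every reported value of $p$.

No guarantee accompanied the heuristic, and the standard impossibility results do not settle its performance. They rely on an adversary who strengthens some edges while weakening others. Here, all edges rise and fall together.

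This paper determines how much the heuristic can lose and how much any replacement can recover. The *loss* of a policy is the largest factor, over $p\in[0,1]$, by which it trails the best policy for $p$. We fix the batch size $K$, the number of rounds $T\ge2$ and the attendance probability $q$, and let the number of nodes $n$ grow.

**Overview of contributions:** First, we settle the ratio of the underlying *adaptive greedy* planner. For known $p$ it obtains half of the optimal adaptive value, and this is tight when $q=1$.

Second, we find the exact order of the loss from *nominal planning*. For $q<1$ it is $\Theta(n^{(T-1)/(2T-1)})$, which is $\Theta(n^{2/5})$ for the three rounds used in the field. The lower bound holds for every nominal value in $(0,1]$, even with an exact planner, on networks where another policy has constant loss. The upper bound relies on absences: for $q=1$ and $T\ge4$, the exponent is $1/2$. *Thus execution errors, usually an obstacle, can make nominal planning polynomially more robust.*

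Third, we show that the best worst-case loss of *any* randomized policy is $\Theta(\log n)$, with a coefficient of $\ln n$ that tends to 1 as $T$ grows. The optimal order is attained with $O(\log n)$ greedy runs. Randomization is necessary, since deterministic policies have polynomial worst-case loss.

## 2 RELATED WORK

Kempe et al. [8] formulated influence maximization as a submodular optimization problem. The work closest to ours concerns its robust version. He and Kempe [6] proved hardness results and showed that keeping the best of several greedy solutions can fail badly. Their example switches on different edges in different scenarios. Chen et al. [2] gave each edge its own uncertainty interval and showed that even random seed sets can lose $\Omega(\sqrt n/\log n)$. Neither construction is available when all edges share one probability.

Kalimeris et al. [7] studied probabilities controlled by a low-dimensional parameter, with an unnormalized objective. They also gave examples in which the best seed changes with $p$ and in which randomization helps.

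DOSIM [13] and the method of Wilder [10] compute randomized robust solutions. The latter replaced the nominal heuristic in the clinical trial of CHANGE [11]. Their guarantees are relative to the best robust solution, and leave open how good that solution is. Theorems 4.5 and 4.6 answer this question in the model of [12].

For partition matroids, locally greedy selection is a $1/2$-approximation [4]. Adaptive versions are known for adaptive submodular objectives when each item is observed before the next is chosen [5, 9]. CHANGE chooses a whole batch before observing anything, and all invitations to one person share a hidden state. We handle this using independent copies of the states, a device familiar from work on adaptivity gaps [1]. Our randomized algorithm adapts the random thresholds of online search [3]. The main contribution there is the matching lower bound.

## 3 PROBLEM DESCRIPTION

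**Influence:** We use the model of [12] on a known undirected graph. In one *step*, every active node tries to activate each neighbor and succeeds independently with probability $p$. Active nodes remain active and try again in later steps. Let $F_h(v,p)$ be the expected number of active nodes $h$ steps after seeding $v$ alone.

**Interventions:** Each node $v$ has a hidden bit $x_v$, drawn once and independently, which equals 1 with probability $q\in(0,1]$. In each round $t=1,\dots,T$, a policy invites a set $A_t$ of at most $K$ nodes and observes their bits. Invitees with $x_v=1$ become active, and one step follows. A seed in round $t$ therefore has $h=T-t+1$ steps. The cascade is never observed.

Let $f_p(\pi)$ be the expected final number of active nodes under a possibly randomized policy $\pi$. Define
$$\mathrm{OPT}(p)=\max_\pi f_p(\pi),\qquad \mathrm{loss}(\pi)=\sup_{p\in[0,1]}\frac{\mathrm{OPT}(p)}{f_p(\pi)}.$$

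**Nominal planning:** Given a history $\psi$, let $\Delta(A\mid\psi)$ be the expected increase in final influence from inviting $A$ now, assuming no later invitations. Adaptive greedy [12, Algorithm 1] builds each batch by $K$ picks, each maximizing the increment in $\Delta$. We write $\pi_{\hat p}$ for this policy when $\Delta$ is computed at the nominal value $\hat p\in(0,1]$. We exclude $\hat p=0$, where all uninvited nodes tie. *Nominal selection* on a grid $P$ [12, Algorithm 3] returns the policy $\pi_{\hat p}$, $\hat p\in P$, with the largest score
$$\min_{p\in P}\ f_p(\pi_{\hat p})/f_p(\pi_p).$$
The *dyadic grid* is $\{2^{-i}:0\le i\le\lceil\log_2n\rceil\}$.

**Conventions:** Expectations are evaluated exactly, and ties are broken by any fixed rule. We assume $T\ge2$ throughout. Asymptotic constants may depend on $K$, $T$ and $q$.

## 4 THE LIMITS OF CHANGE

We begin with the planner, since the later upper bounds use its guarantee. Full proofs are in the supplemental material after the references.

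### 4.1 Adaptive greedy planning

**THEOREM 4.1.** *For every network and all $K$, $T$, $q$ and $p\in(0,1]$, we have $f_p(\pi_p)\ge\frac12\mathrm{OPT}(p)$. For every $K$ and $T\ge2$, the constant $\frac12$ is best possible when $p=q=1$.*

The difficulty is that an optimal policy may already know who will attend greedy's next batch. We redraw those bits in the analysis. Redrawing has a cost, but each redrawn node is invited by both policies, and this overlap repays the cost in expectation.

### 4.2 Parameter robustness

Our main result gives the exact order of the loss of nominal selection.

**THEOREM 4.2.** *Let $\tau=\frac{T-1}{2T-1}$.*

*(i) For every $q\in(0,1]$ and all large $n$, there is an $n$-node network on which $\mathrm{loss}(\pi_{\hat p})=\Omega(n^\tau)$ for every $\hat p\in(0,1]$. The same holds for every policy that is exactly optimal at some $\hat p\in(0,1]$. Yet this network has a policy of loss $O(1)$, which is deterministic if $K\ge2$.*

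*(ii) If $q<1$, nominal selection on the dyadic grid has loss $O(n^\tau)$ on every network.*

The network contains cliques, which are valuable at small $p$, and trees, which are valuable at large $p$. It also contains *decoys*, which beat the trees below a threshold and beat the cliques above it. Every nominal value therefore neglects one of the two useful structures.

There is one exception. A last-round seed has a single step, so greedy favors high degree and returns to the cliques. This accidental hedge keeps $\tau$ below $1/2$. When $q<1$, no network can remove the hedge, because all earlier invitees are absent with constant probability. When $q=1$, a network can remove it by making greedy believe that the clique is already covered.

**THEOREM 4.3.** *For every $q$, nominal selection on the dyadic grid has loss $O(\sqrt n)$. If $q=1$, then for all large $n$ there is an $n$-node network on which every $\pi_{\hat p}$ has loss $\Omega(\sqrt n)$ when $T\ge5$, and $\Omega(\sqrt n/\log^2n)$ when $T=4$.*

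These constructions use probabilities that shrink with $n$. The loss can also be large on a fixed interval.

**THEOREM 4.4.** *Restrict both $p$ and $\hat p$ to $[a,a']$, where $0<a<a'\le1$, and let $R=(a'/a)^{T/2}$. The nominal value $\sqrt{aa'}$ always has loss at most $2R$. On some network, every nominal value loses a factor of at least $R/5$ at $p=a$ or at $p=a'$.*

Table 1 of [12] uses the range $[0.01,0.8]$. For $T=3$, this gives $R/5>143$. The fraction of the optimum that is retained can thus be below 1%.

### 4.3 Randomized parameter selection

Algorithm R draws the nominal value at random. It evaluates each greedy policy only at the value for which that policy was planned.

**Algorithm R** Randomized parameter selection, with accuracy $\varepsilon>0$

1. Let $\theta=(1+\varepsilon)^{1/T}$. Set $p_i=\theta^{i-L}$ for $i=1,\dots,L$, where $L\ge1$ is least such that $np_1\le\theta-1$.
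2. Set $g_0=0$ and $g_i=\max\{g_{i-1},f_{p_i}(\pi_{p_i})\}$.
3. Run $\pi_{p_i}$ with probability proportional to $(g_i-g_{i-1})/g_i$.

**THEOREM 4.5.** *For fixed $\varepsilon$, Algorithm R evaluates $O(\log n)$ greedy policies and has loss at most $2(1+\varepsilon)(1+\ln(n/q))$. With an exact planner in place of greedy, the factor 2 disappears.*

No amount of computation improves this order.

**THEOREM 4.6.** *There are constants $c_T\ge1/10$ for $T\ge2$, with $c_T\to1$ as $T\to\infty$, such that the following holds. For fixed $K,T,q$ and all large $n$, there is an $n$-node network on which every randomized policy has loss at least $c_T\ln n$, and every deterministic policy has loss $n^{\Omega(1)}$.*

This network has components at logarithmically many scales. Larger components need larger $p$, so a seed in any one of them is competitive at only a few scales.

## 5 DISCUSSION AND CONCLUSION

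A single unknown propagation probability has a logarithmic price in the worst case, while committing to one nominal value has a polynomial price. Our networks are large and artificial, so they do not contradict the field results of [12]. They show that the robustness observed there depends on the networks studied and does not follow from the model.

Two quantities remain undetermined. For $q=1$ and $T\in\{2,3\}$, our bounds place the exponent of nominal planning between $\tau$ and $1/2$. For fixed $T$, they place the coefficient of $\ln n$ between $c_T$ and 1.

## SUPPLEMENTAL MATERIAL

### A Basic estimates

Draw a coin in advance for every ordered pair of neighbors and every step. A *token* $(v,t)$ stands for seeding $v$ in round $t$. For fixed coins, a set of tokens activates the union of the sets activated by its members. Hence its expected influence $\Phi$ is monotone and submodular. Moreover, $(v,t)$ adds nothing to a set containing $(v,s)$ with $s\le t$.

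The *gain* of a greedy pick is its increment in $\Delta$ divided by $q$. A component is *untouched* if none of its nodes has been picked.

**LEMMA A.1.**

*(a) $F_T(v,p)$, $f_p(\pi)$ and $\mathrm{OPT}(p)$ are nondecreasing in $p$. Multiplying $p$ by $\theta\in[0,1]$ multiplies each by at least $\theta^T$.*

*(b) If the component of $v$ has $N$ nodes and maximum degree at most $d$, then $F_h(v,p)\le\min\{N,(1+pd)^h\}$.*

*(c) $f_p(\pi)\le q\,\mathbb E\sum_t\sum_v F_{T-t+1}(v,p)$, where the inner sum is over nodes first invited in round $t$.*

*(d) With $h$ steps left, the gain of $v$ is at most $F_h(v,\hat p)$, with equality if its component is untouched.*

*Proof.* Invitations do not depend on the coins, so monotonicity follows by coupling. Each activation is witnessed by at most $T$ successful coins. If each success is kept with probability $\theta$, the witness survives with probability at least $\theta^T$. This proves (a). For (b), one step multiplies the expected number of active nodes by at most $1+pd$. Parts (c) and (d) follow from the union property, because the round in which $v$ is first invited is independent of $x_v$. ∎

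**LEMMA A.2.** *Let $L_1,\dots,L_T$ be disjoint sets of $w$ nodes, with consecutive sets completely joined. Let $v$ be a further node adjacent to all of $L_1$. If $w\to\infty$ and $p^Tw^{T-1}\to\lambda\in(0,\infty)$, then in $T$ steps $v$ activates at least $(1-e^{-\lambda}-o(1))w$ nodes of $L_T$ in expectation.*

*Proof.* Let $S_0=\{v\}$, and let $S_j\subseteq L_j$ consist of the nodes with a successful coin from $S_{j-1}$ in step $j$. Given $S_{j-1}$, the size of $S_j$ is binomial with parameters $w$ and $1-(1-p)^{|S_{j-1}|}$.

We have $pw=\Theta(w^{1/T})\to\infty$, and $p(pw)^{j-1}\to0$ for $j<T$. By induction and Chebyshev's inequality, $|S_j|/(pw)^j\to1$ in probability for $j<T$. Thus $p|S_{T-1}|\to\lambda$ in probability, and the claim follows. ∎

### B Proof of Theorem 4.1

Run greedy and a deterministic optimal policy on the same bits $x$. Let $t_v$ and $s_v$, respectively, be the first rounds in which they invite $v$, with value $\infty$ if they never do. Call $v$ *early* if $s_v<t_v$.

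Let $x'$ be an independent copy of $x$. Put $y_v=x'_v$ for early $v$, and $y_v=x_v$ otherwise. Define
$$P_t=\{(v,t_v):t_v\le t,\ x_v=1\},\qquad Z_t=P_{t-1}\cup\{(v,t):t_v=t,\ y_v=1\},$$
and let $Y=P_T\cup Z_1\cup\dots\cup Z_T$. Write $\Phi(e\mid X)=\Phi(X\cup\{e\})-\Phi(X)$. For early $v$, set
$$a_v=\Phi((v,s_v)\mid Z_{s_v}),\qquad c_v=\Phi((v,t_v)\mid Z_{s_v}),$$
with $c_v=0$ if $t_v=\infty$. For all other nodes, set $a_v=c_v=0$.

**The cost of redrawing.** Each token of $Y\setminus P_T$ has the form $(v,t_v)$, with $v$ early and $x'_v=1$. Add these tokens to $P_T$ in time order. When $(v,t_v)$ is added, all of $Z_{s_v}$ is already present. Therefore
$$\Phi(Y)\le\Phi(P_T)+\sum_vx'_vc_v.$$

**The overlap.** Let $O$ be the optimal policy's token set, and take $(v,s_v)\in O$, so that $x_v=1$. If $v$ is not early, this token adds nothing to $Y$. If $v$ is early and $t_v<\infty$, then $(v,t_v)\in Y$, so
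$$\Phi((v,s_v)\mid Y)\le\Phi\big((v,s_v)\mid Z_{s_v}\cup\{(v,t_v)\}\big)=a_v-c_v.$$
The bound $a_v-c_v$ also holds if $t_v=\infty$. By submodularity,
$$\Phi(O)\le\Phi(P_T)+\sum_vx_va_v+\sum_v(x'_v-x_v)c_v.$$

Changing $x_v$ or $x'_v$ changes neither $s_v$ nor $t_v$. If $v$ is early, it also leaves both policies' invitations through round $s_v$ unchanged. Those invitations and the bits of other nodes determine $Z_{s_v}$. Hence $(a_v,c_v)$ is independent of $(x_v,x'_v)$, and
$$\mathrm{OPT}(p)\le f_p(\pi_p)+q\,\mathbb E\sum_va_v.\tag{1}$$

**The greedy rule.** Condition on both policies' histories before round $t$, and let $\psi$ be greedy's history. This fixes greedy's batch $A_t$ and the at most $K$ early nodes with $s_v=t$.

The bits $y_u$ with $t_u=t$ are conditionally independent Bernoulli($q$) variables, since each is either redrawn or unseen by both policies. Thus $Z_t$ has the law of $P_t$ given $\psi$ alone. For early $v$ with $s_v=t$, the conditional expectation of $qa_v$ is therefore
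$$\Delta(A_t\cup\{v\}\mid\psi)-\Delta(A_t\mid\psi).$$
By submodularity and the greedy rule, this is at most each of the $K$ increments that built $A_t$. So it is at most $\Delta(A_t\mid\psi)/K$. Summing over $v$ and $t$ bounds the last term of (1) by $f_p(\pi_p)$.

**Tightness.** Let $p=q=1$. Take $K$ complete $b$-ary trees of depth $T$, each with $N$ nodes, and $K$ stars with $N+1$ nodes each. Greedy spends round 1 on the stars. Its later seeds reach $O(b^{T-1})=o(N)$ tree nodes as $b\to\infty$. Inviting the tree roots in round 1 and the star centers in round 2 reaches $K(2N+1)$ nodes. ∎

### C Upper bounds in Theorems 4.2 and 4.3

Let $M(p)=\max_vF_T(v,p)$, so that $qM(p)\le\mathrm{OPT}(p)\le KT\,M(p)$. Given $m\ge2^T$, let $\hat p$ be the largest dyadic grid point with $M(\hat p)\le m$. It exists by Lemma A.1(b).

If $p>\hat p$, then $\hat p<1$ and $M(2\hat p)>m$, so $M(\hat p)\ge2^{-T}m$. Theorem 4.1 and monotonicity give $f_p(\pi_{\hat p})=\Omega(m)$. The ratio $\mathrm{OPT}(p)/f_p(\pi_{\hat p})$ is then $O(n/m)$. If $p\le\hat p$, the ratio is $O(m)$, because $f_p(\pi_{\hat p})\ge q$. Choosing $m=\sqrt n$ gives loss $O(\sqrt n)$.

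Now suppose $q<1$, and let $d_{\max}$ be the maximum degree. Follow greedy along the history in which every invitee is absent. In the last round, an uninvited node $v$ has gain $1+\hat p\deg(v)$ at the first pick. So a node of degree $d_{\max}$ is invited at that pick or earlier. Consequently,
$$f_p(\pi_{\hat p})\ge q(1-q)^{K(T-1)}(1+pd_{\max}).$$
For $p\le\hat p$, we also have
$$M(p)\le\min\{m,(1+pd_{\max})^T\}\le m^{1-1/T}(1+pd_{\max}).$$
The loss is thus $O(n/m+m^{1-1/T})$. Choosing $m=n^{T/(2T-1)}$ makes it $O(n^\tau)$.

It remains to show that nominal selection finds a comparably good grid point. The reciprocal of a policy's score is at least 1 and at most its loss. Conversely, rounding $p$ down to the grid costs a factor of at most $2^T$, and replacing OPT by greedy costs at most 2. Below the smallest grid point, $\mathrm{OPT}(p)=O(1)$. Hence the loss is at most a constant times the reciprocal score, and the selected policy is within a constant factor of the best on the grid. ∎

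### D Lower bounds in Theorems 4.2 and 4.3

**Trees and decoys.** Let $z$ be a large multiple of 4, and put $m=z^{2T^2}$. We use $\beta=(T-1)/T^2$ for Theorem 4.2 and $\beta=1/T$ for Theorem 4.3. In both cases, $0<\beta\le1/4$. Set
$$p_0=m^{-\beta},\quad u=m^{2\beta},\quad\gamma=m^{1/2-\beta},\quad d=m^{1/2+\beta},\quad b=\tfrac14m^{\beta+1/T}.$$
The last four quantities are integers. They satisfy $\gamma u=d$, $\gamma d=m$ and $p_0^2u=1$.

The *tree* $B$ is the complete $b$-ary tree of depth $T$. It has $\Theta(m^{1+\beta T})$ nodes.

The *decoy* $D$ has a root $r$ and $\gamma$ disjoint branches. Each branch has layers $U,W,X$ of sizes $u,2d,6d$. The root is adjacent to all of $U$. Within a branch, $U$ is completely joined to $W$, and $W$ to $X$. Thus $D$ has at most $9m$ nodes. All degrees in $B$ and $D$ are at most $7d$.

**LEMMA D.1.** *For large $m$, the following hold.*

*(a) If $0<p\le p_0$ and $1\le h\le T$, then $F_h(r,p)>F_h(v,p)$ for all $v\in B$.*

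*(b) If $p\ge p_0$, then $F_2(r,p)>1.2m$ and $F_3(r,p)>5m$.*

*Proof.* For large $m$, we have $T(b+1)<d$ and $(1+p_0(b+1))^T\le m$. The case $h=1$ of (a) follows by comparing degrees.

Each of the $2m$ nodes in the $W$ layers has $u$ edge-disjoint paths of length two from $r$. So for $h\ge2$,
$$F_h(r,p)\ge1+pd+2m(1-e^{-p^2u}).\tag{2}$$
If $p\le p_0$, this is at least $1+pd+mp^2u$. Expanding the binomial gives
$$(1+p(b+1))^T\le1+Tp(b+1)+(p/p_0)^2(1+p_0(b+1))^T<1+pd+mp^2u.$$
With Lemma A.1(b), this proves (a).

The first claim in (b) follows from (2). For the second, a given $U$ layer contains an active node after one step with probability at least $1-e^{-p_0u}\to1$. That node has $2d$ edge-disjoint paths of length two to each node in its $X$ layer, and $p_0^2d\to\infty$. Hence $F_3(r,p)\ge(6-o(1))m$. ∎

Put $p_*=m^{-1+1/T}$. Lemma A.2, with $w=\lfloor(m-1)/T\rfloor$, shows that
$$F_T(v,p_*)=\Omega(m)\quad\text{for every node $v$ of an $m$-clique.}\tag{3}$$

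Both networks below have $\Theta(m^{1+\beta T})$ nodes. To obtain exactly $n$ nodes, take the largest $z$ that fits and add isolated nodes.

**Proof of Theorem 4.2(i).** Take $KT$ disjoint copies of each of $B$, $D$ and the $m$-clique. Here $n=\Theta(m^{2-1/T})$, so $n^\tau=\Theta(m^{1-1/T})$.

An untouched copy of each type is available at every pick. By Lemma A.1(d), greedy picks only maximizers of $F_h(\cdot,\hat p)$ when $h$ steps remain. It attains the value $qK\sum_h\max_vF_h(v,\hat p)$. By Lemma A.1(c), every optimal policy must also invite only such maximizers, with probability one. The following two cases therefore cover both kinds of policy.

*Case $\hat p\le p_0$.* By Lemma D.1(a), no tree node is invited. At $p=1$, the policy obtains $O(m)$, while $\mathrm{OPT}(1)=\Omega(m^{2-1/T})$.

*Case $\hat p>p_0$.* By Lemma D.1(b), clique nodes are invited only in the last round. At $p=p_*$, each contributes at most $1+p_*m=1+m^{1/T}$. Any other seed contributes at most $(1+7p_*d)^T$. Since $T/2+2/T\ge2$,
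$$(p_*d)^T=m^{2-T/2-1/T}\le m^{1/T}.$$
The policy obtains $O(m^{1/T})$, while $\mathrm{OPT}(p_*)=\Omega(m)$ by (3).

In both cases, the loss is $\Omega(m^{1-1/T})$.

For the policy of constant loss, (3) and Lemma A.1(a) show that a clique node has $F_T=\Omega(1+\min\{m,(pm)^T\})$ for all $p$. Up to a constant, this dominates the bound $\min\{9m,(1+9pm)^T\}$ for decoy nodes. A tree root has $F_T\ge1+(pb)^T$, which similarly dominates all tree nodes. So it suffices to invite one clique node and one tree root in round 1. If $K=1$, choose between them with a fair coin. ∎

**Proof of the lower bound in Theorem 4.3.** Now $q=1$, $T\ge4$ and $n=\Theta(m^2)$. Let $\ell=\lceil2\ln m\rceil$.

Build a component $C$ from a root $r'$ and $\gamma$ branches. Each branch is a complete bipartite graph with sides $U'$ of size $\ell u$ and $W'$ of size $4d$. Join $r'$ to every $U'$. Then choose $\gamma/4$ branches and make the union of their $W'$ layers a clique $Q$. We have $|Q|=m$ and $|C|=(4+o(1))m$. The network consists of one copy of $C$ and $KT$ copies of each of $B$ and $D$. An untouched decoy is available at every pick.

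If $\hat p\le p_0$, greedy avoids the trees by Lemma D.1(a). It then loses $\Omega(m)$ at $p=1$. If $\hat p>p_0$, we trace its picks by the number $h$ of remaining steps.

* *While $h\ge3$,* an untouched decoy offers gain above $5m>|C|$. So $C$ stays untouched.
* *When $h=2$,* the root $r'$ reaches each $W'$ node with probability at least $1-e^{-\ell}\ge1-m^{-2}$. Its gain exceeds $3m$. Every other node has fewer than $3m$ nodes within distance two: at most $(b+2)^2\le m$ in $B$, at most $2m+O(d)$ in $D$, and at most $m+O(\ell d)$ in $C$. So greedy picks $r'$ first. At $\hat p$, this leaves at most $4/m$ nodes of the $W'$ layers inactive in expectation. All further gains in $C$ are at most $\ell d+1<m$, so the rest of this batch avoids $C$.
* *When $h=1$,* a node of $Q$ has gain at most $4/m+\hat p\ell u$. This is less than the gain $1+\hat pd$ of an untouched decoy root. So greedy avoids $Q$.

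The only seeds in $C$ are thus $r'$, with two steps, and possibly nodes outside $Q$, with one step. None has time to use an edge of $Q$. Without those edges, the degrees in $C$ are $O(\ell d)$. Since $p_*d=m^{2/T-1/2}\le1$, Lemma A.1 gives
$$f_{p_*}(\pi_{\hat p})=O\big(1+(\ell p_*d)^2\big).$$
This is $O(1)$ for $T\ge5$ and $O(\log^2m)$ for $T=4$. By (3), $\mathrm{OPT}(p_*)=\Omega(m)$. ∎

### E Proof of Theorem 4.4

Let $p_0=\sqrt{aa'}$. For $p\in[p_0,a']$, Lemma A.1(a) gives $\mathrm{OPT}(p)\le R\,\mathrm{OPT}(p_0)$. For $p\in[a,p_0]$, it gives $f_p(\pi_{p_0})\ge f_{p_0}(\pi_{p_0})/R$. Monotonicity and Theorem 4.1 now give the upper bound.

For the lower bound, take $u$ copies of the complete $b$-ary tree of depth $T$. Identify their roots, and identify corresponding leaves. Keep $u$ fixed and let $b\to\infty$. The root has exactly $u$ paths of length $T$ to each leaf, and they are edge-disjoint. Its $T$-step influence is therefore
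$$b^T\big(1-(1-p^T)^u\big)+O(b^{T-1}).$$
Any other seed, or the root with fewer steps, reaches $O(b^{T-1})$ nodes. Indeed, there are $O(b^{T-1})$ non-leaves, deleting the root splits the leaves into $b$ equal groups, and reaching another group takes more than $T$ steps.

Let $m\to\infty$ and write $y=(p/p_0)^T\in[1/R,R]$. Use $K$ copies of each type below. The bounds in the last column hold up to $o(1)$, uniformly on $[a,a']$.

| Type | Number of leaves | $u$ | Root influence divided by $m$ |
|---|---|---|---|
| 1 | $\sim m$ | $\lceil 3a^{-T}\rceil$ | between $0.9$ and $1$ |
| 2 | $\sim2m$ | $\lceil p_0^{-T}\rceil$ | between $1.2\min\{1,y\}$ and $\min\{2,4y\}$ |
| 3 | $\sim mp_0^{-T}$ | $1$ | $y$ |

If $\hat p\le p_0$, type 2 roots beat type 3 roots, so greedy invites no type 3 root in round 1. At $p=a'$, it obtains at most $qK(2+o(1))m$, while the optimum is at least $qK(R-o(1))m$.

If $\hat p>p_0$, greedy likewise invites no type 1 root in round 1. At $p=a$, it obtains at most $qK(4/R+o(1))m$, while the optimum is at least $qK(0.9-o(1))m$. Both ratios exceed $R/5$ for large $m$. ∎

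### F Proof of Theorem 4.5

The definition of the grid gives $L=O(\log n)$. Let $\alpha=1/2$ for greedy and $\alpha=1$ for an exact planner, so that $g_i\ge\alpha\,\mathrm{OPT}(p_i)$. The total weight satisfies
$$Z=\sum_i\frac{g_i-g_{i-1}}{g_i}\le1+\ln\frac{g_L}{g_1}\le1+\ln\frac nq.$$

Suppose $p\ge p_1$, and let $j$ be largest with $p_j\le p$. Each policy $i\le j$ of positive weight obtains at least $g_i$ at $p$. The mixture therefore obtains at least $\sum_{i\le j}(g_i-g_{i-1})/Z=g_j/Z$. By Lemma A.1(a), $\mathrm{OPT}(p)\le(1+\varepsilon)g_j/\alpha$.

Suppose instead that $p<p_1$. Parts (b) and (c) of Lemma A.1 give
$$g_1\le(1+np_1)^Tf_0(\pi_{p_1})\le(1+\varepsilon)f_p(\pi_{p_1}).$$
This policy is run with probability $1/Z$, and $\mathrm{OPT}(p)\le g_1/\alpha$. In both cases, the ratio is at most $(1+\varepsilon)Z/\alpha$. ∎

### G Proof of Theorem 4.6

**The network.** Fix $s\in(0,1)$ and $\lambda>0$. Put $\sigma=(T-1)s$ and $\kappa=1/s-1$, and fix small $\delta,\eta>0$. Let $I$ be the set of integers $i$ with
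$$\eta\ln n\le i\delta\le\Big(\frac{\sigma}{1+\sigma}-\eta\Big)\ln n.$$
For $i\in I$, set
$$N_i=ne^{-i\delta},\quad w_i=\lceil e^{i\delta/\sigma}\rceil,\quad b_i=\lceil(N_i/w_i)^{1/T}\rceil,\quad p_i=(\lambda w_i^{1-T})^{1/T}.$$
The quantities $N_i$, $w_i$ and $b_i$ are all $n^{\Omega(1)}$, uniformly in $i$. So $p_i\le1$ for large $n$, and the error terms below are uniform.

Form $H_i$ from the complete $b_i$-ary tree of depth $T$ by replacing each node with $w_i$ nodes and each edge with a complete bipartite graph. It has $(1+o(1))N_i$ nodes and maximum degree $d_i=(b_i+1)w_i$. Take $K$ copies of each $H_i$. This uses $O(n^{1-\eta})$ nodes, and we leave the rest isolated.

**The optimum.** In round 1, invite one node from the root block of each copy of $H_j$. Applying Lemma A.2 along every root-to-leaf path gives
$$\mathrm{OPT}(p_j)\ge qK(1-e^{-\lambda}-o(1))N_j.\tag{4}$$

**The value of one seed.** Let $v\in H_i$ and $x=(i-j)\delta$. The definitions give
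$$|H_i|=(1+o(1))N_je^{-x},\qquad(p_jd_i)^T=(1+o(1))\lambda N_je^{\kappa x}.$$
Put $\varphi(x)=\min\{e^{-x},\lambda e^{\kappa x}\}$. If $p_jd_i\ge N_j^{1/(2T)}$, then $(1+p_jd_i)^T=(1+o(1))(p_jd_i)^T$. Otherwise, $(1+p_jd_i)^T=O(\sqrt{N_j})$. Lemma A.1(b) thus yields
$$F_T(v,p_j)/N_j\le(1+o(1))\varphi(x)+n^{-\Omega(1)}.\tag{5}$$

Later seeds are negligible. If $e^{\kappa x}\le N_j^{1/T}$, then $(1+p_jd_i)^{T-1}=O(N_j^{1-1/T^2})$. Otherwise, $|H_i|=O(N_j^{1-1/(\kappa T)})$. Hence
$$F_h(v,p_j)/N_j\le n^{-\Omega(1)}\qquad\text{for }h<T.\tag{6}$$
Isolated nodes satisfy this bound for every $h$.

**Randomized policies.** The distribution of a policy's first batch does not depend on $j$. Since $|I|=O(\log n)$, Lemma A.1(c), (5) and (6) give
$$\sum_{j\in I}\frac{f_{p_j}(\pi)}{N_j}\le qK\sum_{k\in\mathbb Z}\varphi(k\delta)+o(1).$$
By (4), each term on the left is at least $qK(1-e^{-\lambda}-o(1))/\mathrm{loss}(\pi)$. Therefore
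$$\mathrm{loss}(\pi)\ge(1-o(1))\,\frac{(1-e^{-\lambda})\big(\frac{\sigma}{1+\sigma}-2\eta\big)}{\delta\sum_k\varphi(k\delta)}\,\ln n.$$

As $\delta\to0$, the denominator tends to $\int_{\mathbb R}\varphi=\lambda^s/(1-s)$. Taking $\delta$ and $\eta$ small, we obtain every coefficient of $\ln n$ below
$$\frac{(T-1)s}{1+(T-1)s}\,(1-s)\,(1-e^{-\lambda})\,\lambda^{-s}.$$
For $s=1/2$ and $\lambda=1$, this exceeds $0.105$ for all $T\ge2$. For $s=T^{-1/2}$ and $\lambda=\ln T$, it tends to 1 as $T\to\infty$.

**Deterministic policies.** The first batch meets components with at most $K$ indices $i$. Some $j\in I$ is at distance $\Omega(\log n)$ from all of them, so $\varphi((i-j)\delta)=n^{-\Omega(1)}$ for each. By (5) and (6), $f_{p_j}(\pi)\le n^{-\Omega(1)}N_j$. Comparing with (4) completes the proof. ∎
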